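# Mendelian Randomization When Only Effect Magnitudes Agree across Populations: A Gauss–Hermite Staircase of Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic effects on an exposure differ between populations. The MR-Wald estimator of Tang, He and Yang allows for this by using an external exposure study as an instrument for two correlated sets of summary statistics from the outcome study. Its theory is stated under a coherence condition that involves only the magnitudes of the effects. We ask what agreement in magnitude is worth when nothing is assumed about signs, and we determine the minimax rate.

Suppose that $p$ variants have average strength at least $\kappa\le 1$ and coherence at least $\rho$. If $\rho\le\sqrt{2/\pi}$, no estimator is uniformly consistent. If $\rho>\sqrt{2/\pi}$, the minimax error is of order $\min\{1,(p\kappa^{r(\rho)})^{-1/2}\}$. The exponent $r(\rho)$ takes the values $4,6,8,\dots$ and jumps exactly at the mean absolute values of the even Gauss–Hermite quadrature rules. When the magnitudes agree variant by variant up to a bounded factor, there is a second staircase, with jumps at ratios of Hermite zeros. One Wald-type estimator attains all these rates without tuning or tail conditions on the effects. It also attains the usual exponent $2$ when the effects are correlated.

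## 1 Introduction

Mendelian randomization (MR) uses genetic variants as instrumental variables (IVs) for the effect of an exposure on an outcome. Most analyses rely on summary statistics from genome-wide association studies (GWAS), and the variants are often numerous and individually weak. With $p$ variants of average strength $\kappa$, the standard requirement for consistency is $p\kappa^2\to\infty$.

The classical two-sample design assumes that each variant has the same effect on the exposure in both samples. Tang, He and Yang (2026) drop this assumption. They take both the exposure and the outcome associations from the outcome GWAS, where the two sampling errors have an unknown correlation. An independent treatment GWAS, possibly of another ancestry, then serves as an instrument. If $X_j$, $Y_j$ and $Z_j$ are the three $z$-scores in that order, their MR-Wald estimator is $\sum_j Z_jY_j/\sum_j Z_jX_j$.

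The two populations must still have something in common. Write $\gamma_j=\mathbb EX_j$ and $\delta_j=\mathbb EZ_j$. Condition B2 of Tang et al. combines $p\kappa^2\to\infty$ with a lower bound on the *coherence*

$$
\frac{\sum_j|\gamma_j\delta_j|}{\|\gamma\|_2\,\|\delta\|_2}. \tag{1}
$$

Their Proposition 2 derives this bound from $|\gamma_j|\asymp|\delta_j|$. Neither hypothesis mentions signs. This is attractive, because marginal associations can change direction with the pattern of linkage disequilibrium, and allele harmonization can fail.

The MR-Wald estimator does depend on signs. Take $\delta_j=1$, $\gamma_j=(-1)^j$, no causal effect and independent standard normal errors. The coherence equals one, but $p^{-1/2}(\sum Z_jY_j,\sum Z_jX_j)$ converges to a centered normal vector with independent coordinates. The estimator therefore has a Cauchy limit. The consistency proof of Tang et al. uses (1) without the absolute values, in their display (S3).

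This leaves the question of whether some other estimator works under the conditions as stated. We answer it in three parts.

(i) Agreement in magnitude supports estimation with weak instruments exactly when the coherence exceeds $\sqrt{2/\pi}\approx0.798$.

(ii) Above this value, the necessary and sufficient strength condition is $p\kappa^{r}\to\infty$, and we compute $r$ at every level of coherence. For example, coherence $1$, $0.9$, $0.87$ and $0.85$ gives $r=4$, $6$, $10$ and $14$. We also compute $r$ under $|\gamma_j|\asymp|\delta_j|$. In both cases, the constant hidden in the order notation determines the exponent.

(iii) One estimator is rate optimal in all these settings, and it allows balanced pleiotropy.

### 1.1 Prior works and our contribution

The condition $p\kappa^2\to\infty$ appears for the profile score estimator (Zhao et al., 2020) and the debiased inverse-variance weighted estimator (Ye et al., 2021); Tse (2026) compares the two. Mikusheva and Sun (2022) prove the corresponding necessity result in the many-IV model. Corrections for sample overlap use a separately estimated error correlation (Yang et al., 2023; Liu et al., 2026). Like Tang et al., we have no such estimate. Unlike the MR-Wald estimator, ours does not need the effects in the two populations to be correlated.

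Identification through non-normality is classical in errors-in-variables regression (Reiersøl, 1950), as is estimation through characteristic functions (Neyman, 1951). Ben-Moshe (2021) characterizes identification under normal errors of unknown covariance and gives an estimator with the parametric rate at a fixed identified law. Our estimator belongs to this tradition. Its correction term comes from Stein's identity and resembles the divergence-free correction of Ma and Ping (2017).

It is also known that, at low signal strength, sample complexity is governed by the first moment that distinguishes two models (Bandeira et al., 2020). Balanov et al. (2026) develop this principle for compact finite-dimensional models, and show that matching upper bounds require a separation condition. Gauss–Hermite quadrature is a standard source of moment-matching lower bounds (Diakonikolas et al., 2017; Wu and Yang, 2020; Bui, 2026). Our lower bound uses the hidden-direction construction of Diakonikolas et al.

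These results do not say which moment order is forced by a constraint such as (1). Our contribution is to solve that bivariate extremal problem exactly, and to prove the corresponding separation for arbitrary effect vectors. The main tool is a two-variable refinement of the one-sided interpolation bounds of Chebyshev, Markov and Stieltjes (see Karlin and Studden, 1966).

### 1.2 Organization

Section 2 describes the model. Section 3 defines the estimator and gives the rates under a coherence bound. Section 4 treats other forms of agreement between the populations. Section 5 tabulates the thresholds, and Section 6 discusses their scope. Proofs are in the supporting materials.

## 2 Preliminary

### 2.1 Notation

For a vector $V$, write $\langle V\rangle=p^{-1}\sum_jV_j$. Products of vectors are taken coordinatewise. Let $N$ be a standard normal variable, and let $H_m$ be the monic Hermite polynomial of degree $m$, so that $\mathbb EH_m(N)^2=m!$. Positive constants $c$ and $C$, and those implicit in $\asymp$, may depend on the fixed quantities $\rho$, $R$ and $\tau$ below. They do not depend on $p$, and they depend on $\kappa$ only when this is indicated.

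### 2.2 MR with summary statistics

We divide each statistic by its standard error:

$$
X_j=\widehat\gamma_j^{\rm Ou}/\sigma_{\gamma j,\rm Ou},\qquad
Y_j=\widehat\Gamma_j^{\rm Ou}/\sigma_{\Gamma j,\rm Ou},\qquad
Z_j=\widehat\gamma_j^{\rm Tr}/\sigma_{\gamma j,\rm Tr}.
$$

As in Condition B1 of Tang et al., the ratio $\sigma_{\Gamma j,\rm Ou}/\sigma_{\gamma j,\rm Ou}$ does not depend on $j$. We absorb it into the unit of the causal effect $\beta_0$.

**A1. (Structural model)** For fixed unknown $\gamma,\delta\in\mathbb R^p$ and $|\beta_0|\le1$,

$$
X_j=\gamma_j+e_j,\qquad Y_j=\beta_0\gamma_j+\alpha_j+f_j,\qquad Z_j=\delta_j+g_j .
$$

**A2. (Sampling errors)** The vectors $(e_j,f_j,g_j)$ are independent and centered normal, with unit variances. The error $g_j$ is independent of $(e_j,f_j)$, and $\operatorname{Cov}(e_j,f_j)=\omega$ is unknown.

**A3. (Balanced pleiotropy)** The $\alpha_j$ are independent of each other and of the errors, with $\mathbb E\alpha_j=0$ and $\mathbb E\alpha_j^2\le\tau^2$.

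The case $\tau=0$ is allowed, and all our lower bounds use $\alpha_j=0$.

### 2.3 Heterogeneity models

The average strengths are $\kappa^{\rm Ou}=\langle\gamma^2\rangle$ and $\kappa^{\rm Tr}=\langle\delta^2\rangle$. Each class below consists of the pairs $(\gamma,\delta)$ that satisfy $\min(\kappa^{\rm Ou},\kappa^{\rm Tr})\ge\kappa$ and one further condition. Here $0<\rho\le1$ and $R\ge1$.

- **Coherent magnitudes, $\mathcal C(\kappa,\rho)$:** $\langle|\gamma\delta|\rangle\ge\rho\sqrt{\kappa^{\rm Ou}\kappa^{\rm Tr}}$.
- **Bounded ratios, $\mathcal B(\kappa,R)$:** for some $a>0$ and all $j$, $a|\delta_j|\le|\gamma_j|\le Ra|\delta_j|$.
- **Signed coherence, $\mathcal S(\kappa,\rho)$:** $|\langle\gamma\delta\rangle|\ge\rho\sqrt{\kappa^{\rm Ou}\kappa^{\rm Tr}}$.

The first two classes make explicit the constants in Condition B2 and Proposition 2 of Tang et al. Those authors scale both effects by $\sigma_{\gamma j,\rm Tr}$. This gives the same coherence when the standard errors of the two studies are proportional, and the same order conditions under their B1.

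For a class $\mathcal F$, the minimax risk is

$$
\mathfrak M_p(\mathcal F)=\inf_{\widetilde\beta}\,\sup\,\mathbb E|\widetilde\beta-\beta_0|,
$$

where the supremum is over all models satisfying A1–A3 with $(\gamma,\delta)\in\mathcal F$.

### 2.4 The Gauss–Hermite rules

Let $G_n$ take each zero $x$ of $H_{2n}$ with probability $(2n)!/H_{2n}'(x)^2$. This is the $2n$-point Gauss–Hermite rule, and it satisfies $\mathbb EG_n^k=\mathbb EN^k$ for $k\le4n-1$ (Szegő, 1975). Define

$$
\rho_n=\mathbb E|G_n|,\qquad
R_n=\frac{\text{largest zero of }H_{2n}}{\text{smallest positive zero of }H_{2n}}. \tag{2}
$$

Then $1=\rho_1>\rho_2>\cdots\to\sqrt{2/\pi}$ and $1=R_1<R_2<\cdots\to\infty$; see Section S.1.2. For $\sqrt{2/\pi}<\rho\le1$, set

$$
r(\rho)=\begin{cases}4n,&\rho=\rho_n,\\ 4n+2,&\rho_{n+1}<\rho<\rho_n.\end{cases} \tag{3}
$$

## 3 Mendelian randomization with coherent magnitudes

Put $U_j=Y_j-\beta_0X_j$ and $d=\omega-\beta_0$. For a smooth function $h$ whose derivatives grow at most polynomially, Stein's identity gives

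$$
\mathbb E\{U_jh(X_j,Z_j)\}=d\,\mathbb E\,\partial_xh(X_j,Z_j). \tag{4}
$$

Thus any $h$ whose average derivative in $x$ vanishes is a valid instrument. The MR-Wald estimator uses $h(x,z)=z$.

To see why magnitudes help, suppose that $|\gamma_j|=|\delta_j|$ and take $h(x,z)=x^3-3xz^2$. Then $\mathbb E\partial_xh=3(\gamma_j^2-\delta_j^2)=0$, while $\mathbb E(X_jh)=-2\gamma_j^4$. This instrument is valid and relevant whatever the signs are.

In general, we let the data choose the instrument. Define

$$
\phi_j(s,t)=e^{i(sX_j+tZ_j)},\qquad h_j(s,t)=\phi_j(s,t)-isX_j\langle\phi(s,t)\rangle .
$$

The second term removes the average derivative of the first. For a vector $V$, let $F_V(s,t)=\langle V h(s,t)\rangle$. Let $(\widehat s,\widehat t)$ be the lexicographically first maximizer of $|F_X|$ over

$$
\mathcal T=\{(s,t):|s|\le1,\ t^2\langle Z^2\rangle\le1\}.
$$

Our estimator is the Wald ratio

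$$
\widehat\beta=\operatorname{Re}\frac{F_Y(\widehat s,\widehat t)}{F_X(\widehat s,\widehat t)}, \tag{5}
$$

truncated to $[-1,1]$ and set to zero if the denominator vanishes. It does not use $\kappa$, $\rho$, $R$, $\tau$ or $\omega$.

### 3.1 Theoretical guarantees

For random variables $\xi$ and $\zeta$ with $\mathbb E\xi^2=\mathbb E\zeta^2=1$, define

$$
\Delta(u)=\sup_{|s|,|t|\le u}\left|\mathbb Ee^{i(s\xi+t\zeta)}-e^{-s^2/2}\,\mathbb Ee^{it\zeta}\right| .
$$

This measures how far $\xi$ is from being standard normal and independent of $\zeta$.

**Proposition 1 (Risk at a given configuration).** *Assume A1–A3 and $0<\kappa\le\min(1,\kappa^{\rm Ou},\kappa^{\rm Tr})$. Let $(\xi,\zeta)=(\gamma_J/\sqrt{\kappa^{\rm Ou}},\,\delta_J/\sqrt{\kappa^{\rm Tr}})$, where $J$ is uniform on $\{1,\dots,p\}$. Then*

$$
\mathbb E|\widehat\beta-\beta_0|\le\frac{C}{\sqrt p\;\Delta(\sqrt\kappa/2)},
$$

*where $C$ depends only on $\tau$.*

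The next result is the central step. It assumes no moment beyond the second, so it covers arbitrarily sparse effect vectors.

**Proposition 2 (Separation).** *Let $\mathbb E\xi^2=\mathbb E\zeta^2=1$. In each of the following cases, $\Delta(u)\ge cu^r$ for all $0<u\le1$, with $c>0$ depending only on $\rho$ or $R$.*

- *a. $|\mathbb E\xi\zeta|\ge\rho>0$ and $r=2$.*
- *b. $\mathbb E|\xi\zeta|\ge\rho>\sqrt{2/\pi}$ and $r=r(\rho)$.*
- *c. $a|\zeta|\le|\xi|\le Ra|\zeta|$ almost surely for some $a>0$, where $R_n\le R<R_{n+1}$, and $r=4n$.*

No estimator improves on the resulting rates.

**Theorem 1 (Minimax rate under coherent magnitudes).** *Fix $\rho\in(0,1]$ and $\tau\ge0$.*

- *a. **Above the critical coherence.** If $\rho>\sqrt{2/\pi}$, then for all $p\ge1$ and $0<\kappa\le1$,*
$$
\mathfrak M_p\{\mathcal C(\kappa,\rho)\}\asymp\min\left\{1,\ (p\kappa^{r(\rho)})^{-1/2}\right\},
$$
*and $\widehat\beta$ attains this rate.*
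- *b. **At or below the critical coherence.** If $\rho\le\sqrt{2/\pi}$, then $\inf_p\mathfrak M_p\{\mathcal C(\kappa,\rho)\}>0$ for every fixed $\kappa>0$.*

In case (b), uniform consistency is therefore possible if and only if $\kappa\to\infty$. Necessity follows because the classes shrink as $\kappa$ grows. For sufficiency, truncate $\langle XY\rangle/\langle X^2\rangle$, whose error is at most $(\langle U^2\rangle/\langle X^2\rangle)^{1/2}$.

**Remark 1.** A normal $\xi$ independent of $\zeta$ has coherence at most $\mathbb E|N|=\sqrt{2/\pi}$. Above this value, the effects can imitate such a pair only up to a finite moment order. The choice $\xi=G_n$, $|\zeta|=1$ has coherence $\rho_n$, and its imitation first fails at order $4n$. An arbitrarily small loss of coherence allows a little remote mass, which repairs that moment. This explains the two cases in (3).

**Remark 2.** The lower bounds in Theorem 1 use a constant vector $\delta$ whose size plays no role. They remain valid for an arbitrarily large treatment GWAS, and even when $\delta$ is known.

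## 4 Other forms of agreement

### 4.1 Bounded ratios

When the magnitudes agree variant by variant, some power of $\kappa$ always suffices.

**Theorem 2 (Minimax rate under bounded ratios).** *Fix $\tau\ge0$ and $R\in[R_n,R_{n+1})$. For all $p\ge1$ and $0<\kappa\le1$,*

$$
\mathfrak M_p\{\mathcal B(\kappa,R)\}\asymp\min\left\{1,\ (p\kappa^{4n})^{-1/2}\right\},
$$

*and $\widehat\beta$ attains this rate.*

In particular, $p\kappa^4\to\infty$ is the exact condition for consistency precisely when $R<\sqrt2+\sqrt3$.

### 4.2 Signed coherence

The estimator loses nothing in rate in the setting for which MR-Wald was designed.

**Proposition 3.** *For fixed $\rho\in(0,1]$, all $p\ge1$ and $0<\kappa\le1$, we have $\mathfrak M_p\{\mathcal S(\kappa,\rho)\}\asymp\min\{1,(p\kappa^2)^{-1/2}\}$, and $\widehat\beta$ attains this rate.*

### 4.3 A treatment GWAS without effect directions

The same exponents arise when the signs agree but are not reported.

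**Corollary 1.** *Suppose that the treatment GWAS reports only two-sided $p$-values, so that $|Z_j|$ is observed in place of $Z_j$. The conclusions of Theorems 1 and 2 about the minimax risk still hold. They also hold when the classes are restricted by $\gamma_j\delta_j\ge0$ for all $j$. The rates are attained by attaching independent fair signs to the $|Z_j|$ and applying (5).*

## 5 Numerical examples

The zeros of $H_4$ are $\pm(3\pm\sqrt6)^{1/2}$. This gives $\rho_2=\{(3+\sqrt3)/6\}^{1/2}$ and $R_2=\sqrt2+\sqrt3$. Table 1 evaluates (2) from the standard quadrature nodes and weights.

**Table 1.** The first steps of the two staircases.

| $n$ | $\rho_n$ | $R_n$ | Exponent at $\rho=\rho_n$, or for $R_n\le R<R_{n+1}$ | Exponent for $\rho_{n+1}<\rho<\rho_n$ |
|---|---|---|---|---|
| 1 | 1 | 1 | 4 | 6 |
| 2 | 0.8881 | 3.146 | 8 | 10 |
| 3 | 0.8561 | 5.390 | 12 | 14 |
| 4 | 0.8408 | 7.688 | 16 | 18 |
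| 5 | 0.8319 | 10.021 | 20 | 22 |

Suppose, for instance, that each effect in one population is between half and twice as large as in the other, so that $R=4$. If the signs agree and are reported, uniform consistency requires $\kappa\gg p^{-1/2}$. If the signs are unrestricted or unreported, it requires $\kappa\gg p^{-1/8}$.

## 6 Discussion

Agreement in magnitude across populations can identify the causal effect, but it needs stronger instruments than agreement in direction. Results for MR-Wald should be stated in terms of the signed quantity $\langle\gamma\delta\rangle$, of which $\langle XZ\rangle$ is an unbiased estimate.

The lower bounds concern analyses that use only the $p$ triples of summary statistics. If $\omega$ is known, the ratio $(\langle XY\rangle-\omega)/(\langle X^2\rangle-1)$ is consistent when $p\kappa^2\to\infty$, without any treatment GWAS. The staircase therefore also measures the value of learning $\omega$ from other data.

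Our rates are worst-case rates, and Proposition 1 gives better bounds for favorable configurations. The constants in Proposition 2 are not explicit, and we do not derive a limiting distribution for (5). Unlike MR-Wald, the estimator relies on normal sampling errors with a common correlation. Confidence intervals, and sharp rates when the treatment GWAS is much weaker than the outcome GWAS, remain open.

---

# Supporting materials

Section S.1 proves Propositions 1 and 2. Together they give the upper bounds in Theorems 1 and 2 and Proposition 3, because the error of $\widehat\beta$ never exceeds $2$. Section S.2 proves the lower bounds and Corollary 1.

## S.1 Theoretical details for the upper bounds

### S.1.1 Proof of Proposition 1

Write $u=\sqrt\kappa/2$, $\Delta=\Delta(u)$ and $v^2=1+\kappa^{\rm Ou}$. We may assume that $\Delta>0$. The condition on $\kappa$ gives

$$
2u^2v^2\le\kappa^{\rm Ou},\qquad 2u^2(1+\kappa^{\rm Tr})\le\kappa^{\rm Tr}. \tag{S1}
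$$

Since $F_Y=\beta_0F_X+F_U$,

$$
|\widehat\beta-\beta_0|\le\min\left\{2,\ \frac{\sup_{\mathcal T}|F_U|}{\sup_{\mathcal T}|F_X|}\right\}. \tag{S2}
$$

**Step 1: the numerator.** We have

$$
F_U=\langle(U-isd)\phi\rangle-is\,(\langle UX\rangle-d)\,\langle\phi\rangle .
$$

By (4), $\mathbb EU_jX_j=d$. Also $\mathbb EU_j^2X_j^2\le C(1+\gamma_j^2)$. The supremum of the second term therefore has mean at most $Cv/\sqrt p$.

For the first term, condition on $Z$ and put $\widetilde Z_j=Z_j/\langle Z^2\rangle^{1/2}$. The processes

$$
W_j(s,t)=(U_j-isd)\,e^{i(sX_j+t\widetilde Z_j)},\qquad (s,t)\in[-1,1]^2,
$$

are independent, and they are centered by Stein's identity. Both $|W_j(0,0)|$ and the Lipschitz constant of $W_j$ are at most

$$
\Lambda_j=C(1+|U_j|)(1+|X_j|+|\widetilde Z_j|).
$$

After symmetrization with random signs, the sum is conditionally sub-Gaussian for the Euclidean metric multiplied by $(\sum\Lambda_j^2)^{1/2}$. Dudley's entropy bound on the square (van der Vaart and Wellner, 1996, Sections 2.2–2.3) gives

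$$
\mathbb E\Big(\sup\Big|\sum_j W_j\Big|\ \Big|\ Z\Big)\le C\Big\{\sum_j\mathbb E(\Lambda_j^2\mid Z)\Big\}^{1/2}\le Cv\sqrt p ,
$$

where we used $\langle\widetilde Z^2\rangle=1$. Hence

$$
\mathbb E\sup_{\mathcal T}|F_U|\le Cv/\sqrt p. \tag{S3}
$$

**Step 2: the denominator.** Let $\psi(s,t)=\mathbb Ee^{i(s\xi+t\zeta)}$. Integrating $\partial_s(e^{s^2/2}\psi)=e^{s^2/2}(\partial_s\psi+s\psi)$ from $0$ to $s$ shows that

$$
\Delta\le u\max_{[-u,u]^2}|\partial_s\psi+s\psi| .
$$

So some $(s_1,t_1)\in[-u,u]^2$ satisfies

$$
\big|\mathbb E\{(\xi-is_1)e^{i(s_1\xi+t_1\zeta)}\}\big|\ge\Delta/u .
$$

Put $s_0=s_1/\sqrt{\kappa^{\rm Ou}}$ and $t_0=t_1/\sqrt{\kappa^{\rm Tr}}$. Both are at most $1/2$ in absolute value. By (S1), $t_0^2\,\mathbb E\langle Z^2\rangle\le1/2$. Since $\operatorname{Var}\langle Z^2\rangle=(2+4\kappa^{\rm Tr})/p$, Chebyshev's inequality shows that $(s_0,t_0)\in\mathcal T$ except with probability at most $2/p$.

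At this point, $F_X=\langle X\phi\rangle-is_0\langle X^2\rangle\langle\phi\rangle$. Replace each of the three averages by its mean, and use $\mathbb EX_j\phi_j=(\gamma_j+is_0)\mathbb E\phi_j$. The result is

$$
m=e^{-(s_0^2+t_0^2)/2}\sqrt{\kappa^{\rm Ou}}\;\mathbb E\{(\xi-is_1)e^{i(s_1\xi+t_1\zeta)}\}.
$$

By (S1), $|m|\ge e^{-1/4}\sqrt2\,v\Delta\ge v\Delta$ and $|s_0|v\le1$. Bounding the variances of the three averages gives

$$
\mathbb E|F_X(s_0,t_0)-m|\le\frac{v+|s_0|\sqrt{2+4\kappa^{\rm Ou}}+|s_0|v^2}{\sqrt p}\le\frac{3v}{\sqrt p}.
$$

Thus $\sup_{\mathcal T}|F_X|\ge v\Delta/2$ except with probability at most $6/(\sqrt p\,\Delta)+2/p$. Combining this with (S2), (S3) and $\Delta\le2$ proves the result. ∎

### S.1.2 Two polynomial lemmas

**Lemma S1.** *For $n\ge2$, there are even polynomials $P$ and $Q$, of degrees at most $4n-2$ and $4n-4$, and a constant $c_n>0$, such that $\mathbb EP(N)=\mathbb EQ(N)=\rho_n$ and*

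$$
P(x)+Q(x)z^2-2|xz|\ge c_n\frac{H_{2n}(x)^2}{1+x^2}\qquad\text{for all }x,z\in\mathbb R. \tag{S4}
$$

*Proof.* Work in the variable $A=x^2$, and write $H_{2n}(x)=\ell(A)=\prod_{k=1}^n(A-a_k)$. Let $h$ be the polynomial of degree at most $2n-1$ that matches the value and first derivative of $f(A)=\sqrt A$ at each $a_k$.

The coefficient of $A^{2n-1}$ in $h$ is a divided difference of $f$ of order $2n-1$. It is positive because $f^{(2n-1)}>0$. The interpolation remainder is

$$
h(A)-\sqrt A=-f[a_1,a_1,\dots,a_n,a_n,A]\;\ell(A)^2 .
$$

By Rolle's theorem, this divided difference equals $f^{(2n)}(y)/(2n)!<0$ for some $y>0$. The argument includes $A=0$, where $f$ is continuous. It follows that $h>0$ on $[0,\infty)$ and that

$$
h(A)^2-A=\ell(A)^2w(A),
$$

where $w$ is a polynomial of degree $2n-2$ that is strictly positive on $[0,\infty)$. The leading coefficient of $w$ is the square of that of $h$.

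For small $\varepsilon>0$, the polynomial $w-\varepsilon(1+A)^{2n-3}$ is still positive on $[0,\infty)$. It therefore has the classical representation

$$
w(A)-\varepsilon(1+A)^{2n-3}=q(A)^2+A\,q_1(A)^2
$$

with real polynomials $q$ and $q_1$. To see this, note that expressions of this form are closed under multiplication. They include $A+a$ for $a>0$, and every irreducible quadratic $A^2+bA+a^2=(A-a)^2+(b+2a)A$, where $|b|<2a$.

The left side has even degree, so its leading term comes from $q^2$. Thus $q$ has degree $n-1$, and we may choose its sign so that $q$ and $h$ have the same leading coefficient. Set

$$
P=h+\ell q,\qquad Q=h-\ell q .
$$

The leading terms cancel in $Q$, so $Q$ has degree at most $2n-2$ in $A$. Moreover,

$$
PQ-A=\ell^2(w-q^2)\ge\varepsilon\,\ell^2(1+A)^{2n-3}\qquad(A\ge0).
$$

Since $\ell(0)\ne0$, we have $PQ>0$ on $[0,\infty)$. Since also $P+Q=2h>0$, both polynomials are positive there. Minimizing over $z$ gives

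$$
P+Qz^2-2|xz|\ge(PQ-A)/Q .
$$

This proves (S4), because $Q\le C(1+A)^{2n-2}$.

Finally, $P$ and $Q$ equal $|x|$ at the zeros of $H_{2n}$. Exactness of the quadrature gives $\mathbb EP(N)=\mathbb EQ(N)=\mathbb E|G_n|$. ∎

We can now verify the claims after (2). Evaluating (S4) at $(G_{n+1},1)$ and taking expectations gives $\rho_{n+1}<\rho_n$ for $n\ge2$. Also $\rho_2<1=\rho_1$, because $|G_2|$ is not constant. By the method of moments, $G_n$ converges in law to $N$. The second moments equal one, so $\rho_n\to\sqrt{2/\pi}$.

The polynomials $H_{2n}(\sqrt A)$ are orthogonal for the law of $N^2$, so their zeros interlace. Hence the smallest positive zero of $H_{2n}$ decreases with $n$ and the largest increases. The largest tends to infinity because $G_n$ converges in law to $N$. Thus $R_n$ increases strictly to infinity.

**Lemma S2.** *Let $n\ge1$, and let $a_-$ and $a_+$ be the smallest and largest squared zeros of $H_{2n+2}$. Put*

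$$
q(x)=\frac{H_{2n+2}(x)}{(x^2-a_-)(x^2-a_+)},\qquad m_k=\mathbb E\{N^{2k}q(N)^2\}.
$$

*If $1\le S<R_{n+1}$, then*

$$
\sup_{\mu\in\mathbb R}\{-m_2+(1+S^2)m_1\mu-S^2m_0\mu^2\}<0 .
$$

*Proof.* For $k\le2$, the polynomial $x^{2k}q(x)^2$ has degree at most $4n$, so $m_k$ can be computed from $G_{n+1}$. Only the nodes with $x^2=a_\pm$ contribute. At these nodes,

$$
H_{2n+2}'(x)^2=4a_\pm(a_+-a_-)^2q(x)^2 .
$$

The formula for the weights gives $m_k=D(a_-^{k-1}+a_+^{k-1})$, with $D>0$ independent of $k$. Therefore

$$
\frac{m_0m_2}{m_1^2}=\frac{(a_-+a_+)^2}{4a_-a_+}=\frac{(1+R_{n+1}^2)^2}{4R_{n+1}^2}>\frac{(1+S^2)^2}{4S^2}.
$$

The quadratic in $\mu$ thus has a negative discriminant and a negative leading coefficient. ∎

### S.1.3 Proof of Proposition 2

Suppose that the conclusion fails in one of the three cases. For every integer $K\ge r+2$, there are then an admissible law and a number $u\in(0,1]$ with $\Delta(u)\le K^{-r-1}u^r$. Put $\eta=u/K$ and $\varepsilon=1/K$, so that

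$$
\Delta(u)\le\varepsilon\eta^r,\qquad \eta\to0,\qquad\varepsilon\to0 .
$$

All limits below are along this sequence. We replace $\xi$ and $\zeta$ by the bounded variables

$$
x=\sin(\eta\xi)/\eta,\qquad z=\sin(\eta\zeta)/\eta ,
$$

which satisfy $|x|\le|\xi|$ and $|z|\le|\zeta|$.

For $0\le k,l\le r+2$, the function $\sin^k(\eta\xi)\sin^l(\eta\zeta)$ is a linear combination of exponentials with frequencies in $[-u,u]^2$. The absolute values of its coefficients sum to at most one. Its mean therefore changes by at most $\Delta(u)$ when $\xi$ is replaced by an independent $N$. Since $|\sin(\eta N)/\eta-N|\le\eta^2|N|^3/6$, we obtain

$$
\big|\mathbb Ex^kz^l-\mathbb EN^k\,\mathbb Ez^l\big|\le C\eta^2\,\mathbb E|z|^l+\varepsilon\eta^{r-k-l}. \tag{S5}
$$

**Case (a).** Here (S5) gives

$$
\mathbb Exz\to0,\qquad\mathbb E(\xi^2-x^2)\to0,\qquad\eta^2\,\mathbb Ex^4\to0 .
$$

Because $\sin y/y\ge-1/3$, we have $(\xi-x)^2\le2(\xi^2-x^2)$. Because $|y-\sin y|\le2|y|^{3/2}$, we have $\|\zeta-z\|_{4/3}\le2\sqrt\eta$. Hölder's inequality yields

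$$
\mathbb E|\xi\zeta-xz|\le\|\xi-x\|_2+2\sqrt\eta\,\|x\|_4\to0 .
$$

Thus $\mathbb E\xi\zeta\to0$, a contradiction.

**Case (b).** If $\rho=1$, then $|\xi|=|\zeta|$ almost surely, and case (c) below applies with $R=1$. Otherwise there is an $n\ge2$ such that either $\rho>\rho_n$ and $r=4n-2$, or $\rho=\rho_n$ and $r=4n$.

We first control the coherence lost by passing to $(x,z)$. Put $m(y)=\min(1,y^2)$. Then $1-|\sin y/y|\le m(y)$ and $y^2m(y)\le C(y^2-\sin^2y)$. For $0<\theta\le1$, separating the cases $|a|\le\theta|b|$ and $|a|>\theta|b|$ gives

$$
|ab|-|\sin a\sin b|\le|ab|\{m(a)+m(b)\}\le2\theta\,b^2m(b)+2\theta^{-3}a^2m(a).
$$

Taking $a=\eta\xi$, $b=\eta\zeta$ and a small fixed $\theta$, we get

$$
2|\xi\zeta|\le2|xz|+\rho_n(\zeta^2-z^2)+C(\xi^2-x^2).
$$

By (S5), $\mathbb E(\xi^2-x^2)=O(\eta^2)$. Hence

$$
2\rho\le2\mathbb E|xz|+\rho_n(1-\mathbb Ez^2)+O(\eta^2). \tag{S6}
$$

The polynomial $P(x)+Q(x)z^2$ of Lemma S1 has total degree at most $4n-2$. By (S5) and $\mathbb Ez^2\le1$, its mean is

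$$
\rho_n(1+\mathbb Ez^2)+O(\eta^2+\varepsilon\eta^{r-4n+2}).
$$

Combine this with (S4) and (S6). The terms in $\mathbb Ez^2$ cancel, leaving

$$
c_n\,\mathbb E\frac{H_{2n}(x)^2}{1+x^2}\le2(\rho_n-\rho)+O(\eta^2+\varepsilon\eta^{r-4n+2}). \tag{S7}
$$

If $\rho>\rho_n$, the right side is eventually negative, which is impossible.

If $\rho=\rho_n$ and $r=4n$, the right side of (S7) is $O(\eta^2)$. Also, (S5) gives $\mathbb E\{H_{2n}(x)^2(1+x^2)\}=O(1+\varepsilon\eta^{-2})$. By the Cauchy–Schwarz inequality,

$$
\{\mathbb EH_{2n}(x)^2\}^2\le\mathbb E\frac{H_{2n}(x)^2}{1+x^2}\cdot\mathbb E\{H_{2n}(x)^2(1+x^2)\}=O(\eta^2+\varepsilon)\to0 .
$$

But $H_{2n}^2$ has degree $r$, so (S5) gives $\mathbb EH_{2n}(x)^2\to(2n)!$. This is again a contradiction.

**Case (c).** Comparing second moments shows that $1/R\le a\le1$, so $|\zeta|\le R|\xi|$. Fix $S\in(R,R_{n+1})$ and put $a'=a^2R/S$. For a sufficiently small fixed $\theta>0$, the inequalities

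$$
a'z^2\le x^2\le S^2a'z^2 \tag{S8}
$$

hold on the event $\mathcal E=\{|\eta\xi|\le\theta\}$.

For every $\lambda\in[0,1]$, the argument that gave (S5) also gives

$$
\mathbb E\sin^{r+2}(\lambda\eta\xi)\le C\eta^{r+2}+\varepsilon\eta^r .
$$

Integrate over $\lambda$. Since $r$ is even, $\inf_{|y|\ge\theta}\int_0^1\sin^{r+2}(\lambda y)\,d\lambda>0$. It follows that $\mathbb P(\mathcal E^c)=o(\eta^r)$. As $r\ge4$, we also get

$$
\mathbb Ez^4\le C\,\mathbb Ex^4+\eta^{-4}\,\mathbb P(\mathcal E^c)=O(1).
$$

With $q$ as in Lemma S2, consider

$$
\Psi=(x^2-a'z^2)(S^2a'z^2-x^2)\,q(x)^2 .
$$

This polynomial has total degree $4n=r$. It is nonnegative on $\mathcal E$ by (S8), and $|\Psi|\le C\eta^{-r}$ everywhere. Hence $\liminf\mathbb E\Psi\ge0$.

On the other hand, put $\mu=a'\,\mathbb Ez^2$. By (S5) and $\mathbb Ez^4\ge(\mathbb Ez^2)^2$,

$$
\mathbb E\Psi\le-m_2+(1+S^2)m_1\mu-S^2m_0\mu^2+o(1).
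$$

Lemma S2 gives $\limsup\mathbb E\Psi<0$, a contradiction. ∎

## S.2 Theoretical details for the lower bounds

### S.2.1 Least favorable effect distributions

**Lemma S3.** *For $\sqrt{2/\pi}<\rho\le1$, there is a finitely supported law $\nu$ with $\int|x|\,d\nu\ge\rho$ whose moments of order less than $r(\rho)$ equal those of $N$.*

*Proof.* If $\rho=\rho_n$, use the law of $G_n$. Suppose that $\rho_{n+1}<\rho<\rho_n$. Recall that the law of $G_n$ is the spectral measure, at the first coordinate, of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $1,\sqrt2,\dots,\sqrt{2n-1}$. Let $\nu_T$ be the corresponding measure for the entries

$$
1,\ \sqrt2,\ \dots,\ \sqrt{2n},\ T .
$$

Its $k$th moment is a weighted sum over closed walks of length $k$ from the first vertex of a path. A walk that uses the last edge has length at least $4n+2$. The moments through order $4n+1$ therefore do not depend on $T$. They are the normal moments, because $T=\sqrt{2n+1}$ gives $G_{n+1}$.

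At a nonreal point $y$, eliminate the last two coordinates from the resolvent. This changes the last diagonal entry of the leading $2n\times2n$ block by $2n/(y-T^2/y)$, which tends to zero as $T\to\infty$. The Stieltjes transforms converge, so $\nu_T$ converges weakly to the law of $G_n$. The second moments equal one, so $\int|x|\,d\nu_T\to\rho_n>\rho$. A sufficiently large $T$ gives the required law. ∎

### S.2.2 Proof of the lower bounds in Theorems 1 and 2

We use the following form of Le Cam's argument. Suppose that two priors have causal effects $\beta_+$ and $\beta_-$, and that each gives probability at least $7/8$ to the class $\mathcal F$. Suppose also that the resulting data laws have Kullback–Leibler divergence at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Testing by the value nearer to a given estimator then shows that

$$
\mathfrak M_p(\mathcal F)\ge\frac{|\beta_+-\beta_-|}{4}\left(1-\frac14-\frac28\right)=\frac{|\beta_+-\beta_-|}{8}. \tag{S9}
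$$

**Step 1: a parametric bound.** The configuration $\gamma_j=\delta_j=\sqrt\kappa$ belongs to every class. With $\omega=0$ and $\beta_\pm=\pm b$, the divergence is $2pb^2\kappa$. Hence

$$
\mathfrak M_p\ge c\min\{1,(p\kappa)^{-1/2}\}.
$$

This proves all the claimed lower bounds for bounded $p$. It also proves those in Theorems 1(a) and 2 when $1/32<\kappa\le1$. We may therefore take $p$ large, and in those two results we may assume that $\kappa\le1/32$.

**Step 2: the prior.** Choose $\nu$ and $r$ as follows.

- For Theorem 1(a), take $\nu$ from Lemma S3 and $r=r(\rho)$.
- For Theorem 1(b), take the standard normal law and $r=\infty$.
- For Theorem 2, take the law of $G_n$ and $r=4n$.

Let $M$ be a large constant, assume that $p\ge4M^2$, and put $\varepsilon=M/\sqrt p$. Draw the $\xi_j$ independently, from $\nu$ with probability $1-\varepsilon$ and uniformly from $\{-1,1\}$ otherwise. Set

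$$
\sigma^2=2\kappa,\qquad\gamma_j=\sigma\xi_j,\qquad\delta_j=\sqrt\kappa .
$$

By Chebyshev's inequality, the strength condition $\langle\xi^2\rangle\ge1/2$ fails with probability at most $C/p\le C/M^2$.

In Theorem 2, the ratio condition always holds, because $1$ lies between the extreme values of $|G_n|$. In Theorem 1 with $\rho=1$, the coherence is always one. For $\rho<1$, the coherence condition follows from

$$
\big\langle|\xi|-\rho(1+\xi^2)/2\big\rangle\ge0 .
$$

This average has mean at least $\varepsilon(1-\rho)$ and variance at most $C/p$, so it is negative with probability at most $C/M^2$. Fix $M$ so that the prior gives probability at least $7/8$ to the class.

**Step 3: the two hypotheses.** For $0<b\le1$ with $b\sigma^2\le1/2$, take

$$
(\beta_0,\omega)=\pm(b,\,-b\sigma^2).
$$

The vector $Z$ is independent of $(X,Y)$ and has the same law under both hypotheses. Given $\xi_j$, the rescaled pair $(X_j/\sqrt{1+\sigma^2},\ Y_j/\sqrt{1+b^2\sigma^2})$ has law $\mathcal N(\xi_jw_\pm,\ I-w_\pm w_\pm^{\mathsf T})$, where

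$$
w_\pm=\left(\frac{\sigma}{\sqrt{1+\sigma^2}},\ \frac{\pm b\sigma}{\sqrt{1+b^2\sigma^2}}\right)^{\mathsf T}.
$$

The common norm $\lambda$ of these vectors satisfies

$$
\lambda^2\le4\kappa,\qquad
1-\lambda^2=\frac{1-b^2\sigma^4}{(1+\sigma^2)(1+b^2\sigma^2)}\ge\frac{3}{4(1+\sigma^2)^2}. \tag{S10}
$$

Let $L_\pm$ be the marginal densities of the pair relative to $\mathcal N(0,I_2)$. Norms and integrals below refer to that measure. Mehler's formula gives

$$
L_\pm(y)=\sum_{l\ge0}\mu_l\,\lambda^l\,\frac{H_l(w_\pm^{\mathsf T}y/\lambda)}{\sqrt{l!}},\qquad
\mu_l=\frac{\mathbb EH_l(\xi_1)}{\sqrt{l!}}.
$$

Cramér's inequality states that $|H_l(x)|\le C\sqrt{l!}\,e^{x^2/4}$, with an absolute constant $C$. Together with moment matching, it shows that

$$
|\mu_l|\le C(\mathbf 1\{l\ge r\}+\varepsilon)\qquad(l\ge1).
$$

Let $D_l$ be the difference between the $l$th terms of $L_+$ and $L_-$. For unit vectors $a$ and $a'$, the inner product of $H_l(a^{\mathsf T}y)$ and $H_l(a'^{\mathsf T}y)$ is $l!\,(a^{\mathsf T}a')^l$. Since $\lambda^2-w_+^{\mathsf T}w_-\le2b^2\sigma^2$,

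$$
\|D_l\|_2^2=2\mu_l^2\{\lambda^{2l}-(w_+^{\mathsf T}w_-)^l\}\le4\mu_l^2\,l\,\lambda^{2l-2}b^2\sigma^2. \tag{S11}
$$

The divergence between the full data laws is at most $p\chi^2$, where $\chi^2=\int(L_+-L_-)^2/L_+$.

**Step 4: finite $r$.** Here $\lambda^2\le1/8$. Gaussian hypercontractivity states that a polynomial $D$ of degree $l$ satisfies $\|D\|_4\le3^{l/2}\|D\|_2$ (Janson, 1997, Chapter 5). Since $3\lambda^2\le3/8$, summing the bounds (S11) gives

$$
\|L_+-L_-\|_4\le Cb\,(\kappa^{r/2}+\varepsilon).
$$

Put $t=w_+^{\mathsf T}y/\lambda$. Jensen's inequality, with $\mathbb E\xi_1=0$ and $\mathbb E\xi_1^2=1$, gives

$$
L_+(y)=\frac{1}{\sqrt{1-\lambda^2}}\,\mathbb E\exp\left\{\frac{t^2}2-\frac{(t-\lambda\xi_1)^2}{2(1-\lambda^2)}\right\}\ge e^{-(t^2+1)/14}.
$$

Thus $\|1/L_+\|_2\le C$. By the Cauchy–Schwarz inequality,

$$
p\chi^2\le p\,\|L_+-L_-\|_4^2\,\|1/L_+\|_2\le Cb^2(p\kappa^r+M^2).
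$$

Take $b=c\min\{1,(p\kappa^r)^{-1/2}\}$ with $c$ small. Then (S9) gives the lower bounds in Theorems 1(a) and 2.

**Step 5: the normal case.** The normal component of the prior contributes the constant $1-\varepsilon$ to $L_+$, so $L_+\ge1/2$. The $D_l$ are orthogonal, and $|\mu_l|\le C\varepsilon$ for $l\ge1$. By (S10) and (S11),

$$
p\chi^2\le2p\sum_l\|D_l\|_2^2\le C_\kappa\, b^2M^2
$$

for any fixed $\kappa>0$. Choose $b$ small, depending on $\kappa$ but not on $p$. Then (S9) proves Theorem 1(b). ∎

### S.2.3 Proof of the lower bound in Proposition 3

Let $\gamma_j=\delta_j=\pm\sqrt\kappa$, with independent fair signs, and take $\omega=0$. Compare $\beta_0=b$ with $\beta_0=0$. The law of $(X,Z)$ is the same under both hypotheses.

Given $(X_j,Z_j)$, the $j$th sign has mean $m_j=\tanh\{\sqrt\kappa(X_j+Z_j)\}$, and $\mathbb Em_j^2\le\kappa(4\kappa+2)\le6\kappa$. The conditional likelihood ratio of $Y_j$ is

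$$
e^{-b^2\kappa/2}\{\cosh(b\sqrt\kappa\,Y_j)+m_j\sinh(b\sqrt\kappa\,Y_j)\}.
$$

The chi-square divergence per variant is therefore

$$
\cosh(b^2\kappa)-1+\mathbb Em_j^2\,\sinh(b^2\kappa)\le Cb^2\kappa^2 .
$$

Apply (S9) with $b=c\min\{1,(p\kappa^2)^{-1/2}\}$. ∎

### S.2.4 Proof of Corollary 1

Let $s_1,\dots,s_p$ be fair signs, independent of each other and of the data. The arrays $(X_j,Y_j,s_j|Z_j|)_{j\le p}$ and $(X_j,Y_j,s_jZ_j)_{j\le p}$ have the same law. Given the signs, the second array satisfies A1–A3 with $\delta_j$ replaced by $s_j\delta_j$. This change preserves both $\mathcal C(\kappa,\rho)$ and $\mathcal B(\kappa,R)$, so the upper bounds carry over.

For the lower bounds, replace $\delta_j$ in Step 2 of Section S.2.2 by $\sqrt\kappa\,\operatorname{sign}(\xi_j)$, with $\operatorname{sign}(0)=1$. Then $\gamma_j\delta_j\ge0$ for all $j$. Neither membership in the classes nor the joint law of $(X,Y,|Z|)$ changes, so the same proof applies. ∎
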